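# Hypergradient Computation without Contraction: Sharp Rates for Iterative Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative differentiation (ITD) estimates the gradient of a bilevel objective by differentiating $t$ steps of the lower-level solver. Grazzi, Franceschi, Pontil and Salzo (2020) proved that its error is $O(tq^t)$ when the solver iterates a smooth $q$-contraction. We remove the contraction hypothesis. For any map with a locally Lipschitz derivative, and at almost every parameter, an error $O(q^t)$ in the iterates implies an error $O(tq^t)$ in the hypergradient. The fixed point reached may be non-unique, degenerate or unstable. When the iterates converge locally uniformly, we also give explicit, dimension-free bounds for solvers that change at every step, together with matching lower bounds. For analytic solvers, the worst-case iteration complexity of ITD is $\Theta(\kappa\log(1/\epsilon)+\kappa^2\log\kappa)$, where $\kappa=1/\log(1/q)$. For $C^r$ solvers with Lipschitz constant $L>1$, the exact worst-case rate is $q^{1-1/r}L^{1/r}$.

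## 1 Introduction

In hyperparameter optimization, meta-learning and the training of equilibrium models, the objective depends on its variables through the output of an iterative solver. The gradient of this objective, the hypergradient, is usually approximated either by differentiating the solver (ITD) or by approximate implicit differentiation (AID).

The reference guarantee for ITD is Theorem 2.1 of Grazzi et al. (2020). If the solver iterates a $q$-contraction with Lipschitz Jacobians, the error after $t$ steps is at most
$$\big(c_1+c_2\,t/q+c_3\big)\,q^t. \tag{1}$$
However, many solvers converge linearly without being contractions. Gradient descent on an overparametrized model is an example: it has a continuum of fixed points, so it is not a contraction in any norm, even locally. Grazzi et al. leave locally contractive, nonexpansive and stochastic solvers as open directions. They also observe experimentally that ITD tolerates the loss of contractivity better than AID.

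Our goal is to bound the error of ITD using only smoothness and the convergence rate of the iterates. Below we fix the setting, list the results and compare them with earlier work.

**The bilevel framework.** Let $\Lambda\subset\mathbb R^n$ be open, let $w_0\in\mathbb R^d$, and let $\Phi_t\colon\mathbb R^d\times\Lambda\to\mathbb R^d$ be continuously differentiable maps. We consider
$$\min_\lambda\ f(\lambda):=E(w(\lambda),\lambda),\qquad w(\lambda)=\lim_{t\to\infty}w_t(\lambda),\qquad w_{t+1}(\lambda)=\Phi_t(w_t(\lambda),\lambda), \tag{2}$$
where $w_0(\lambda)=w_0$ and $E$ has a locally Lipschitz gradient. If $\Phi_t=\Phi$ has a unique fixed point, this is the problem of Grazzi et al. (2020). Otherwise $w(\lambda)$ is the solution selected by the solver, as in Arbel and Mairal (2022).

**Contributions.**

- We obtain the rate $O(tq^t)$ of (1) at almost every $\lambda$, with $q$ the actual rate of the iterates (Theorem 2.1). We assume no contraction, uniqueness, invertibility, stability, convexity or semialgebraicity.
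- We prove non-asymptotic, dimension-free bounds for time-varying maps (Theorems 2.2 and 2.3). For uniformly $C^\infty$ maps, including sample paths of smooth finite-sum stochastic methods, the hypergradient inherits the linear rate of the iterates almost everywhere (Theorem 2.4).
- We give matching lower bounds (Theorem 2.5). For analytic solvers, dropping contractivity costs an additive $\Theta(\kappa^2\log\kappa)$ iterations in the worst case (Corollary 2.1).

**Related Work.** The classical results on differentiating iterative processes assume that $\partial_1\Phi$ has spectral radius below one at the limit (Gilbert, 1992; Beck, 1994). Mehmood and Ochs (2024) obtain linear rates for time-varying maps with a common fixed point at which $\limsup_t\|\partial_1\Phi_t\|<1$. Bolte et al. (2022) and Grazzi et al. (2024) relax smoothness but keep contractivity. The initial growth of the error is studied by Scieur et al. (2022) for quadratics and by Mehmood et al. (2026) for contractions. Iutzeler et al. (2024) treat stochastic gradient descent under strong convexity.

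The closest results without contraction rely on special structure. Pauwels and Vaiter (2023) prove linear convergence of the derivatives of the Sinkhorn–Knopp iterates. Arbel and Mairal (2022) prove convergence of the derivatives of the gradient flow of a parametric Morse–Bott function near local minimizers, and take the discrete-time analogue as an assumption. We know of no earlier theorem that derives a hypergradient rate for general smooth maps from the convergence of the iterates alone.

Our proofs use several classical ideas. Lemma A.1 is the Lyapunov–Perron estimate (see Coppel, 1978). Lemma B.1 is an inequality of Landau–Kolmogorov and Remez type. The shrinking intervals of Proposition B.1, and the loss $L^{1/r}$, follow the method of Yomdin (1987). Burguet (2020) used that method to bound Lyapunov exponents of $C^\infty$ maps almost everywhere. His $C^r$ counterexample amplifies a small, fast oscillation, as our finitely smooth examples do. Our analytic lower bound is in the spirit of Perron's counterexample to stability by first approximation.

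## 2 Theoretical Analysis

Section 2.1 treats a fixed map, Section 2.2 treats time-varying maps, and Section 2.3 gives the lower bounds. Proofs are in the Appendix.

**Notations.** Norms are Euclidean, Hermitian or induced by these, and $B(x,\rho)$ is a closed ball. We write $\partial_1,\partial_2$ for partial Jacobians and $g^{(k)}$ for the $k$-th derivative. The increments of the solver are $u_t=w_{t+1}-w_t$, and we set
$$q(\lambda)=\limsup_{t\to\infty}\|u_t(\lambda)\|^{1/t},\qquad \mathcal S=\{\lambda\in\Lambda: q(\lambda)<1\}.$$
For $q\in(0,1)$, the statements $u_t(\lambda)=O(q^t)$ and $w_t(\lambda)-w(\lambda)=O(q^t)$ are equivalent. Thus $\mathcal S$ is the Borel set on which the solver converges linearly.

Since $\mathcal S$ need not be open, $w'$ and $\nabla f$ denote *approximate* derivatives. That is, $w'(\lambda)=G$ means that $w(\lambda+\delta)-w(\lambda)-G\delta=o(\|\delta\|)$ as $\lambda+\delta\to\lambda$ within a subset of $\mathcal S$ of Lebesgue density one at $\lambda$. Such a $G$ is unique, and it is the ordinary derivative whenever the latter exists.

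The following decomposition, used by Grazzi et al. (2020), reduces the analysis to Jacobians.

**Lemma 2.1.** *Let $\lambda\in\mathcal S$ and suppose that $w'(\lambda)$ exists. Let $L_E$ be a bound, and $\eta$ a Lipschitz constant, for $\nabla E(\cdot,\lambda)$ on a closed ball containing the iterates. Then $\nabla f(\lambda)$ exists, and $f_t:=E(w_t(\cdot),\cdot)$ satisfies, at $\lambda$,*
$$\|\nabla f_t-\nabla f\|\le\eta\,(1+\|w'\|)\,\|w_t-w\|+L_E\,\|w_t'-w'\|.$$

### 2.1 Iterative Differentiation

We analyse the standard procedure, without modification.

> **Algorithm 1 (ITD).**
> 1. Compute $w_1(\lambda),\dots,w_t(\lambda)$ as in (2).
> 2. Return $\nabla f_t(\lambda)$, obtained by automatic differentiation.

**Assumption A.** $\Phi_t=\Phi$ for every $t$, and $\Phi'$ is locally Lipschitz on $\mathbb R^d\times\Lambda$.

Every $C^2$ map satisfies this assumption. For a closed ball $B\subset\Lambda$, $K>0$ and $\bar q\in(0,1)$, define the compact set
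$$\mathcal T(B,K,\bar q)=\{\lambda\in B:\ \|u_t(\lambda)\|\le K\bar q^{\,t}\text{ for all }t\}.$$
Countably many such sets cover $\mathcal S$. On each of them, the difference quotients of the increments decay almost as fast as the increments.

**Proposition 2.1.** *Let Assumption A hold, let $\lambda\in\mathcal T=\mathcal T(B,K,\bar q)$, and let $p\in(\bar q,1)$. There is $C$ such that*
$$\|u_t(\tilde\lambda)-u_t(\lambda)\|\le Cp^t\|\tilde\lambda-\lambda\|\qquad\text{for all }\tilde\lambda\in\mathcal T,\ t\ge0 .$$
*If $\lambda$ is a density point of $\mathcal T$, then $\|u_t'(\lambda)\|\le Cp^t$ and $w'(\lambda)=\sum_tu_t'(\lambda)$. At interior points of $\mathcal T$ this is an ordinary derivative.*

A second-order argument sharpens this estimate to our main result.

**Theorem 2.1 (ITD bound without contraction).** *Let Assumption A hold.*

*(i) For almost every $\lambda\in\mathcal S$, the hypergradient $\nabla f(\lambda)$ exists and, for every $q\in(0,1)$,*
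$$\|w_t(\lambda)-w(\lambda)\|=O(q^t)\quad\Longrightarrow\quad\|\nabla f_t(\lambda)-\nabla f(\lambda)\|=O(t\,q^t).$$

*(ii) Let $\lambda$ be any point with $w_t(\lambda)-w(\lambda)=O(q^t)$, where $q\in(0,1)$. Suppose that for each $p\in(q,1)$ we have $w_t-w=O(p^t)$ uniformly on some neighbourhood of $\lambda$. Then $f$ is differentiable at $\lambda$ in the ordinary sense, and*
$$\|\nabla f_t(\lambda)-\nabla f(\lambda)\|=O(t^mq^t).$$
*Here $m$ is the largest size of a Jordan block of $\partial_1\Phi(w(\lambda),\lambda)$ whose eigenvalue has modulus $q$, and $m=0$ if there is none.*

Both parts allow eigenvalues on and outside the unit circle. In part (i) the factor is $t$ whatever the Jordan structure.

### 2.2 Time-Varying Iterations

We now allow the map to change at each step, and ask for explicit constants. Fix $\lambda\in\Lambda$.

**Assumption B.** There are $\rho,D>0$ and $q\in(0,1)$ such that $B(\lambda,\rho)\subset\Lambda$ and $\|w_t-w\|\le Dq^t$ on $B(\lambda,\rho)$ for all $t$.

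This concerns only the trajectories started at $w_0$. They lie in $\mathcal W=B(w_0,2D)\times B(\lambda,\rho)$. We take $L_E$ and $\eta$ from Lemma 2.1 on the ball $B(w_0,2D)$, and set
$$c_E=L_E+2\eta D,\qquad \kappa=1/\log(1/q).$$

**Assumption C.** There are $R>0$ and $M\ge\max\{R,2eD\}$ such that every $\Phi_t$ extends holomorphically to the open $R$-neighbourhood of $\mathcal W$ in $\mathbb C^{d+n}$, and satisfies $\|\Phi_t(w,\tilde\lambda)-w\|\le M$ there.

By compactness, Assumption C holds whenever the $\Phi_t$ are drawn from finitely many real-analytic maps. Examples are gradient steps for ridge or logistic regression, and $\tanh$ equilibrium models.

**Theorem 2.2 (Analytic maps).** *Let Assumptions B and C hold with $\kappa\ge1$. Set $k=\log(8M/R)$ and $b=1+k(k+1)\kappa$. Then $f$ is $C^1$ near $\lambda$ and, for every $t\ge0$,*
$$\|\nabla f_t(\lambda)-\nabla f(\lambda)\|\le\frac{3\kappa M\,c_E}{\min\{\rho,R/4\}}\Big(2b+\frac t\kappa\Big)^{b}q^t .$$

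With finitely many derivatives, the expansion of the maps enters the rate.

**Theorem 2.3 ($C^r$ maps).** *Let Assumption B hold, let $r\ge2$ be an integer, and let $L>1$. Suppose that every $\Phi_t$ is $C^r$ and that, on $\mathcal W$,*
$$\|\partial_1\Phi_t\|\le L,\qquad\|\Phi_t^{(j)}\|\le\nu\quad(2\le j\le r). \tag{3}$$
*If $\theta:=q^{1-1/r}L^{1/r}<1$, then $f$ is $C^1$ near $\lambda$ and, for every $t\ge0$,*
$$\|\nabla f_t(\lambda)-\nabla f(\lambda)\|\le c_E\,\gamma\max\{1,\Delta/\rho\}\,C_*^{1/r}\,\frac{\theta^t}{1-\theta},$$
*where $\Delta=2D/q$ and*
$$\gamma=2(8r)^r,\quad p=q^{1/(2r)},\quad K_*=\frac{\nu r^r}{\Delta}\Big(1+\frac{\gamma\Delta}{1-p}\Big)^r,\quad C_*=\prod_{i\ge0}\Big(1+\frac{K_*p^i}{L-1}\Big). \tag{4}$$

As $r\to\infty$, the rate $\theta$ tends to $q$. After discarding a null set, uniform convergence is not needed either.

**Theorem 2.4 ($C^\infty$ maps).** *Suppose that every $\Phi_t$ is $C^\infty$ and that, for each $j\ge1$, $\sup_t\|\Phi_t^{(j)}\|$ is bounded on compact sets. Then for almost every $\lambda\in\mathcal S$, the hypergradient $\nabla f(\lambda)$ exists and*
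$$\limsup_{t\to\infty}\|\nabla f_t(\lambda)-\nabla f(\lambda)\|^{1/t}\le q(\lambda).$$

### 2.3 Lower Bounds

The losses in Theorems 2.2 and 2.3 already occur for a single map with a unique fixed point.

**Theorem 2.5 (Lower bounds).** *Let $q\in(0,1)$ and let $T\ge1$ be an integer. In each case below there is an instance of (2) with the following properties: $n=1$, $d=2T+2$, $\Phi_t=\Phi$ has a unique fixed point, $E$ is linear with $\|\nabla E\|=1$, and Assumption B holds at $\lambda=0$ with $\rho=D=1$.*

*(i) There is such an instance satisfying Assumption C with $R=1$ and $M=28$, for which*
$$|\nabla f_T(0)-\nabla f(0)|\ge\tfrac13\,(1+T/\kappa)^{\kappa/3}\,q^T.$$

*(ii) For any $r\ge2$ and $L>1$, there is such an instance satisfying (3) with $\nu=r+3$, for which*
$$|\nabla f_T(0)-\nabla f(0)|=L^{-1/r}\big(q^{1-1/r}L^{1/r}\big)^T.$$

Consider all instances, in all dimensions, that satisfy Assumptions B and C with $\rho=D=R=1$, $M=28$ and $L_E,\eta\le1$. Let $N(\epsilon,\kappa)$ be the least $N$ such that ITD has error at most $\epsilon$ on each of them for all $t\ge N$.

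**Corollary 2.1 (Iteration complexity).** *For $\kappa\ge21$ and $\epsilon\le1/9$, up to absolute constant factors,*
$$N(\epsilon,\kappa)\asymp\kappa\log(1/\epsilon)+\kappa^2\log\kappa .$$

### 2.4 Discussion

Under Assumption A, Theorem 2.1(ii) recovers the rate in (1) at every $\lambda$. Indeed, suppose that $\Phi(\cdot,\lambda)$ is a $q$-contraction, and let $p\in(q,1)$. For $\tilde\lambda$ near $\lambda$, the map $\Phi(\cdot,\tilde\lambda)$ is a $p$-contraction of a fixed small ball around $w(\lambda)$, and the iterates enter this ball by a common time. Moreover, $\|\partial_1\Phi\|\le q$ forces $m\le1$. We also have $m\le1$ for gradient descent on any loss, since its Jacobian is symmetric.

The comparison with (1) has two limits. Assumption A asks for local regularity jointly in $(w,\lambda)$, whereas (1) needs global regularity in $w$ only. Also, the constants in Theorem 2.1 are not explicit. By Theorem 2.5(i), for $\kappa>3$ they cannot depend only on the constants in Assumptions B and C and in Lemma 2.1.

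The term $\kappa^2\log\kappa$ is caused by expansion. For nonexpansive maps, an elementary argument gives the complexity $O(\kappa\log(\kappa/\epsilon))$ that (1) gives for contractions.

**Proposition 2.2.** *Let Assumption B hold. Suppose that, on $\mathcal W$, $\|\partial_1\Phi_t\|\le1$, $\|\partial_2\Phi_t\|\le L_\Phi$ and $\Phi_t'$ is $\nu$-Lipschitz. Set $c=1+4D/\rho+\nu\rho(1+L_\Phi)^2$. Then $f$ is $C^1$ near $\lambda$ and*
$$\|\nabla f_t(\lambda)-\nabla f(\lambda)\|\le6\,c\,c_E\,(1-\sqrt q)^{-4}(t+1)^3q^{t/2}.$$

Theorem 2.4 also covers randomized solvers. Suppose the $\Phi_t$ are sampled from finitely many $C^\infty$ maps, with a law independent of $\lambda$, as in SAGA or constant-step SGD. Suppose also that $\mathbb E\|w_t(\lambda)-w(\lambda)\|=O(q^t)$ for each $\lambda$. By Markov's inequality, the Borel–Cantelli lemma and Fubini's theorem, almost surely $q(\lambda)\le q$ for almost every $\lambda$. Theorem 2.4 then applies to each such sample path.

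## 3 Examples

We illustrate the results with examples that can be computed exactly, identifying $\mathbb C$ with $\mathbb R^2$.

### 3.1 Hypergradient Approximation

**A faster rate for a contraction.** The hyper-representation problem of Grazzi et al. (2020) has lower-level loss $\frac12\|XHw-y\|^2+\frac\beta2\|w\|^2$, with parameter $H$. Suppose that $XH$ has full row rank, more columns than rows, and smallest positive singular value $s$. Run gradient descent from $0$ with a fixed step $0<\alpha<1/(\|XH\|^2+\beta)$.

The contraction constant and the spectral radius both equal $1-\alpha\beta$. The iterates, however, stay in the row space of $XH$ and converge at the rate $q=1-\alpha\beta-\alpha s^2$. Theorem 2.1(ii) gives the error $O(tq^t)$ with this smaller $q$, even when $\beta=0$.

**ITD converges where AID fails.** Let $a(\lambda)=(\cos\lambda,\sin\lambda)$ and $E(w)=e_2^\top w$. Run gradient descent from $0$, with step $1-q$, on $\frac12(a(\lambda)^\top w-1)^2$. Then $w_t=(1-q^t)a$ and $\nabla f(0)=1$, and ITD has error $q^t$ at $\lambda=0$.

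At this point the AID system $(I-\partial_1\Phi^\top)v=e_2$ has no solution. Running $t$ fixed-point steps on it gives the estimate $(1-q)tq^t$, which tends to $0$. So Theorem 2.1 has no counterpart for AID. That the implicit equation misses such null-space components was noted by Arbel and Mairal (2022).

### 3.2 Role of the Hypotheses

**The factor $t$ is needed.** For $\Phi(w,\lambda)=\lambda w$, $w_0=1$ and $\lambda\in(0,1)$, we have $w_t=\lambda^t$ and $w_t'=t\lambda^{t-1}$.

**The null set is needed.** For $\Phi(w,\lambda)=w+\lambda^2(\lambda-w)$, $w_0=0$ and $|\lambda|<1$, we have $w_t=\lambda(1-(1-\lambda^2)^t)$. This converges linearly to $w(\lambda)=\lambda$ at every $\lambda$, yet $w_t'(0)=0$ for all $t$.

**Convergence without a rate is not enough.** For $\Phi(w,\lambda)=e^{i\lambda}w/\sqrt{1+|w|^2}$ and $w_0=1$, we have $w_t=e^{it\lambda}/\sqrt{t+1}\to0$ uniformly, while $|w_t'|\to\infty$ everywhere.

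**Theorem 2.4 fails with bounds on finitely many derivatives.** Let $L=8^r/4$ and $w_0=0$. Set $\Phi_t(w,\lambda)=8^{-rt}e^{i8^t\lambda}$ if $t\in\{1,2,4,\dots\}$, and $\Phi_t(w,\lambda)=Lw$ otherwise. The derivatives of orders $1,\dots,r$ are uniformly bounded. If $T$ is a power of two and $T<t\le2T$, then $|w_t|\le4^{-T}\le2^{-t}$. However, $|w_{2T}'|=2^T/L$ at every $\lambda$.

## 4 Conclusions

For a fixed smooth map, linear convergence of the iterates is enough to give ITD, at almost every parameter, the rate previously known for contractions. Explicit bounds hold for time-varying solvers as well. We determined the worst-case complexity in the analytic class and the worst-case rate in each $C^r$ class. It remains open to extend these rates to nonsmooth expansive solvers, and to quantify the constant of Theorem 2.1 in terms of the dimension.

## References

- Arbel, M. and Mairal, J. (2022). Non-convex bilevel games with critical point selection maps. arXiv:2207.04888.
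- Beck, T. (1994). Automatic differentiation of iterative processes. *J. Comput. Appl. Math.* 50.
- Bolte, J., Pauwels, E. and Vaiter, S. (2022). Automatic differentiation of nonsmooth iterative algorithms. arXiv:2206.00457.
- Burguet, D. (2020). Entropy of physical measures for $C^\infty$ smooth systems. arXiv:1812.04308.
- Coppel, W. A. (1978). *Dichotomies in Stability Theory.* Springer.
- Federer, H. (1969). *Geometric Measure Theory.* Springer.
- Gilbert, J. C. (1992). Automatic differentiation and iterative processes. *Optim. Methods Softw.* 1.
- Grazzi, R., Franceschi, L., Pontil, M. and Salzo, S. (2020). On the iteration complexity of hypergradient computation. *ICML.*
- Grazzi, R., Pontil, M. and Salzo, S. (2024). Nonsmooth implicit differentiation: deterministic and stochastic convergence rates. arXiv:2403.11687.
- Iutzeler, F., Pauwels, E. and Vaiter, S. (2024). Derivatives of stochastic gradient descent in parametric optimization. *NeurIPS.*
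- Mehmood, S., Knoll, F. and Ochs, P. (2026). Understanding the curse of unrolling. arXiv:2602.19733.
- Mehmood, S. and Ochs, P. (2024). Automatic differentiation of optimization algorithms with time-varying updates. arXiv:2410.15923.
- Pauwels, E. and Vaiter, S. (2023). The derivatives of Sinkhorn–Knopp converge. arXiv:2207.12717.
- Scieur, D., Bertrand, Q., Gidel, G. and Pedregosa, F. (2022). The curse of unrolling: rate of differentiating through optimization. arXiv:2209.13271.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- Yomdin, Y. (1987). Volume growth and entropy. *Israel J. Math.* 57.

# Appendix

- Appendix A proves Lemma 2.1 and the results of Section 2.1.
- Appendix B proves the upper bounds for time-varying maps.
- Appendix C proves the lower bounds.

## A Proofs for a Fixed Map

**Proof of Lemma 2.1.** The chain rule gives $\nabla f=\nabla_2E(w,\lambda)+w'^\top\nabla_1E(w,\lambda)$, and likewise for $f_t$. Omitting $\lambda$,
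$$\nabla f_t-\nabla f=\nabla_2E(w_t)-\nabla_2E(w)+w'^\top\big(\nabla_1E(w_t)-\nabla_1E(w)\big)+(w_t'-w')^\top\nabla_1E(w_t).$$
Take norms. ∎

For $\lambda\in\mathcal S$, let $A(\lambda)=\partial_1\Phi(w(\lambda),\lambda)$. The increments satisfy
$$u_{t+1}=H_tu_t,\qquad H_t(\lambda)=\int_0^1\partial_1\Phi\big(w_t(\lambda)+\tau u_t(\lambda),\lambda\big)\,d\tau. \tag{5}$$
If $u_t(\lambda)=O(q^t)$ with $q<1$, then $H_t(\lambda)-A(\lambda)=O(q^t)$. We call $p>0$ *regular* for a matrix if none of its eigenvalues has modulus $p$.

**Lemma A.1.** *Let $y_{t+1}=Ay_t+g_t$, and let $p>0$. Let $P$ be the spectral projector of $A$ for the eigenvalues of modulus $p$, and let $m$ be the largest size of their Jordan blocks. If $p$ is regular, $P=0$ and $m=0$.*

*(i) If $\|g_t\|\le\beta p^t$ and $\limsup_t\|y_t\|^{1/t}\le p$, then, with $C=C(A,p)$,*
$$\|(I-P)y_t\|\le C(\|y_0\|+\beta)p^t,\qquad\|y_t\|\le C(\|y_0\|+\beta)(t+1)^mp^t.$$

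*(ii) Suppose that $p$ is regular, that $Y=\sup_tp^{-t}\|y_t\|$ is finite, and that $\|g_t\|\le(\beta+\epsilon_tY)p^t$ with $\epsilon_t\to0$. Then $Y\le C(\beta+\max_{t\le t_0}\|y_t\|)$, where $C$ and $t_0$ depend only on $A$, $p$ and $(\epsilon_t)$.*

*Proof.* (i) Let $P_-$ and $P_+$ be the spectral projectors for the moduli below and above $p$. There are $0<p_-<p<p_+$ such that
$$\|A^kP_-\|\le Cp_-^k,\qquad\|A^kP\|\le C(k+1)^{m-1}p^k,\qquad\|A^{-k}P_+\|\le Cp_+^{-k},$$
where the inverse is taken on the range of $P_+$. The required bounds on $P_-y_t$ and $Py_t$ follow from $y_t=A^ty_0+\sum_{s<t}A^{t-1-s}g_s$. For the remaining component, write
$$P_+y_t=A^{-k}P_+y_{t+k}-\sum_{i<k}A^{-i-1}P_+g_{t+i}.$$
The first term tends to zero as $k\to\infty$, and the sum has norm at most $C\beta p^t$.

(ii) With $C$ from (i), choose $t_0$ such that $C\epsilon_t\le1/2$ for $t\ge t_0$. Applying (i) to the sequence $(p^{-t_0}y_{t_0+t})_t$ gives
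$$p^{-t}\|y_t\|\le C(p^{-t_0}\|y_{t_0}\|+\beta)+Y/2\qquad(t\ge t_0).$$
Include the terms $t<t_0$, take the supremum, and subtract $Y/2$. ∎

**Proof of Proposition 2.1.** Decreasing $p$ if necessary, assume that it is regular for $A=A(\lambda)$. All trajectories with parameter in $\mathcal T$ stay in one compact convex set, on which $\Phi'$ is Lipschitz. The constants below do not depend on $t$ or $\tilde\lambda$.

Let $\tilde\lambda=\lambda+\delta\in\mathcal T$ and $y_t=u_t(\tilde\lambda)-u_t(\lambda)$. Then $Y=\sup_tp^{-t}\|y_t\|\le2K$. By (5), $y_{t+1}=Ay_t+g_t$ with
$$g_t=(H_t(\lambda)-A)y_t+\big(H_t(\tilde\lambda)-H_t(\lambda)\big)u_t(\tilde\lambda).$$
Both trajectories start at $w_0$, so they remain within $\sum_s\|y_s\|\le Y/(1-p)$ of each other. Hence $\|H_t(\tilde\lambda)-H_t(\lambda)\|\le C(\|\delta\|+Y)$, and therefore
$$\|g_t\|\le C\bar q^{\,t}(\|\delta\|+Y).$$
Apply Lemma A.1(ii) with $\beta=C\|\delta\|$ and $\epsilon_t=C(\bar q/p)^t$. Since $u_0,\dots,u_{t_0}$ are Lipschitz on $B$, we get $Y\le C\|\delta\|$. This is the first claim.

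At a density point, every unit vector is a limit of vectors $\delta/\|\delta\|$ with $\lambda+\delta\in\mathcal T$ and $\delta\to0$. Thus $\|u_t'(\lambda)\|\le Cp^t$. Finally, $w=w_0+\sum_tu_t$ on $\mathcal T$. Each quotient $\|u_t(\lambda+\delta)-u_t(\lambda)-u_t'(\lambda)\delta\|/\|\delta\|$ tends to zero with $\delta$ and is at most $2Cp^t$. Dominated convergence gives the remaining claims. ∎

The next lemma shows that, up to a second-order error, the increments lie in the subspace on which $A/q$ has bounded powers.

**Lemma A.2.** *Let $q\in(0,1)$, suppose that $u_t(\lambda)=O(q^t)$, and let $A=A(\lambda)$. Let $Z=\{x:A^tx=O(q^t)\}$, and let $Q$ be the orthogonal projector onto $Z^\perp$. Then $Qu_t(\lambda)=O(q^{2t})$.*

*Proof.* By (5), $u_{t+1}=Au_t+g_t$ with $g_t=O(q^{2t})$. Let $\Pi$ be the spectral projector for the moduli at least $q$. Then $\|A^{-k}\Pi\|\le C(k+1)^dq^{-k}$, so
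$$y_t=-\sum_{k\ge0}A^{-k-1}\Pi g_{t+k}$$
is well defined, is $O(q^{2t})$, and satisfies $y_{t+1}=Ay_t+\Pi g_t$. It follows that $\Pi u_t-y_t=A^t(\Pi u_0-y_0)$. This sequence is $O(q^t)$, so it lies in $Z$. The range of $I-\Pi$ also lies in $Z$. Hence $Qu_t=Qy_t$. ∎

**Proof of Theorem 2.1.** Once $w'(\lambda)=\sum_tu_t'(\lambda)$, a bound $u_t'(\lambda)=O(t^jq^t)$ gives the same bound for $w_t'(\lambda)-w'(\lambda)$. By Lemma 2.1, it then holds for the hypergradient error. So it suffices to estimate $u_t'(\lambda)$.

*Step 1: a linear recursion, and part (ii).* Suppose that, at $\lambda$,
$$u_t=O(q^t),\qquad\limsup_t\|u_t'\|^{1/t}\le q,\qquad w'=\textstyle\sum_tu_t'. \tag{6}$$
Write $A=A(\lambda)$, and let $P$ be its spectral projector for the modulus $q$. Since $w_t'$ is bounded, the chain rule gives $w_{t+1}'=Aw_t'+\partial_2\Phi(w(\lambda),\lambda)+O(q^t)$. Subtracting consecutive equations and applying Lemma A.1(i) to each column yields
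$$u_{t+1}'=Au_t'+O(q^t),\qquad(I-P)u_t'=O(q^t),\qquad u_t'=O(t^mq^t). \tag{7}$$
Under the hypotheses of (ii), for every $\bar q\in(q,1)$ the point $\lambda$ is interior to some $\mathcal T(B,K,\bar q)$. Proposition 2.1 then gives (6) with an ordinary derivative. This proves (ii).

*Step 2: the null set.* For a $d\times d$ matrix $X$, let $\mu_1(X)\ge\dots\ge\mu_d(X)$ be the moduli of its eigenvalues. Let $Z_j(X)$ be the space of real vectors in the sum of

- the generalized eigenspaces with modulus below $\mu_j(X)$, and
- the eigenspaces with modulus equal to $\mu_j(X)$.

If $\mu_j(X)>0$, the Jordan form shows that $Z_j(X)=\{x:X^tx=O(\mu_j(X)^t)\}$. Let $Q_j(X)$ be the orthogonal projector onto $Z_j(X)^\perp$.

The maps $\mu_j$ and $Q_j$ are defined by first-order formulas over the reals, so they are semialgebraic by the Tarski–Seidenberg theorem. By $C^1$ cell decomposition (van den Dries, 1998, Chapter 7, Theorem 3.2), the space of matrices is a finite union of embedded $C^1$ submanifolds $\mathcal C$, on each of which all these maps are $C^1$. In particular, their restrictions to each $\mathcal C$ are locally Lipschitz.

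Let $B\subset\Lambda$ range over closed balls with rational centre and radius, and let $K\ge2$ range over the integers. For each $B,K,j,\mathcal C$, let $\mathcal T^*$ be the Borel set of points $\tilde\lambda\in B\cap\mathcal S$ such that $A(\tilde\lambda)\in\mathcal C$ and, with $\tilde q=\mu_j(A(\tilde\lambda))$ and $\tilde Q=Q_j(A(\tilde\lambda))$,
$$\tilde q\le1-1/K,\qquad\|u_t(\tilde\lambda)\|\le K\tilde q^{\,t},\qquad\|\tilde Qu_t(\tilde\lambda)\|\le K\tilde q^{\,2t}\quad\text{for all }t. \tag{8}$$
The sets $\mathcal T^*$, together with the sets $\mathcal T(B,K,\bar q)$ with $\bar q$ rational, form a countable family. By the Lebesgue density theorem, almost every $\lambda\in\mathcal S$ is a density point of every member of the family that contains it.

Fix such a $\lambda$, and let $q\in(0,1)$ satisfy $u_t(\lambda)=O(q^t)$. Proposition 2.1, with rational $\bar q\downarrow q$, gives (6) and hence (7). If $q$ is regular for $A$, then $m=0$ and we are done.

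Otherwise $q=\mu_j(A)$ for some $j$, and by Lemma A.2 the point $\lambda$ lies in some $\mathcal T^*$ with this index $j$. Write $Z=Z_j(A)$ and $Q=Q_j(A)$. Since $\mathcal T^*\subset\mathcal T(B,K,1-1/K)$, Proposition 2.1 gives, for $\tilde\lambda=\lambda+\delta\in\mathcal T^*$,
$$\sup_t\|w_t(\tilde\lambda)-w_t(\lambda)\|\le C\|\delta\|. \tag{9}$$
Thus $\|A(\tilde\lambda)-A\|\le C\|\delta\|$. Both matrices lie in $\mathcal C$, so for small $\delta$,
$$|\tilde q-q|+\|\tilde Q-Q\|\le C\|\delta\|. \tag{10}$$
Here and below, constants do not depend on $t$ or $\delta$.

*Step 3: a uniform Taylor estimate.* For $\lambda+\delta\in\mathcal T^*$, let $y_t=w_t(\lambda+\delta)-w_t(\lambda)-w_t'(\lambda)\delta$. This sequence is bounded, and $y_0=0$. By (9) and the Lipschitz continuity of $\Phi'$,
$$y_{t+1}=\partial_1\Phi(w_t(\lambda),\lambda)\,y_t+O(\|\delta\|^2).$$
Hence $y_{t+1}=Ay_t+g_t$ with $\|g_t\|\le C(\|\delta\|^2+q^t\|y_t\|)$.

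Choose a regular $p\in(1,1/q)$, and apply Lemma A.1(ii) with $\beta=C\|\delta\|^2$ and $\epsilon_t=Cq^t$. The maps $w_0',\dots,w_{t_0}'$ are Lipschitz on $B$, so $\max_{t\le t_0}\|y_t\|\le C\|\delta\|^2$. We obtain $\|y_t\|\le Cp^t\|\delta\|^2$. Since $pq<1$, this gives $\|g_t\|\le C\|\delta\|^2$. Finally, $\sum_k\|A^kP\|<\infty$ because $q<1$, so $\|Py_t\|\le C\|\delta\|^2$. Taking differences in $t$,
$$\big\|P\big(u_t(\lambda+\delta)-u_t(\lambda)-u_t'(\lambda)\delta\big)\big\|\le C\|\delta\|^2. \tag{11}$$

*Step 4: interpolation at the scale $q^t$.* Let $t$ be large, and let $\lambda+\delta\in\mathcal T^*$ with $\|\delta\|\le q^t$. By (10), $\tilde q^{\,t}\le q^t(1+Cq^{t-1})^t\le Cq^t$. So (8) and (10) give
$$\|Qu_t(\lambda+\delta)\|\le\|\tilde Qu_t(\lambda+\delta)\|+\|Q-\tilde Q\|\,\|u_t(\lambda+\delta)\|\le Cq^{2t}.$$
This includes the case $\delta=0$. The space $Z$ is $A$-invariant and $P$ is a polynomial in $A$, so $QP=QPQ$. Together with (11), this shows that $G_t=QPu_t'(\lambda)$ satisfies $\|G_t\delta\|\le Cq^{2t}$.

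Since $\lambda$ is a density point of $\mathcal T^*$, for large $t$ every vector of norm $q^t/2$ lies within $q^t/4$ of such a $\delta$. Hence
$$\|G_t\|\,q^t/2\le Cq^{2t}+\|G_t\|\,q^t/4,$$
which gives $G_t=O(q^t)$.

*Step 5: conclusion.* Let $V_t=(I-Q)Pu_t'(\lambda)$. By (7) and Step 4, $u_t'(\lambda)=V_t+O(q^t)$ and $V_{t+1}-AV_t=O(q^t)$. The columns of $V_t$ and of $V_{t+1}-AV_t$ lie in $Z$, where $\|A^kx\|\le Cq^k\|x\|$. Therefore
$$V_t=A^tV_0+\sum_{s<t}A^{t-1-s}(V_{s+1}-AV_s)=O(tq^t).$$
This proves (i). ∎

## B Proofs for Time-Varying Maps

Theorems 2.2 and 2.3 and Proposition 2.2 each claim a bound $c_E\varepsilon_t$, where $\varepsilon_0\ge1$, $\varepsilon_t\ge\varepsilon_0q^t$ and $\varepsilon_t\to0$. In each case it suffices to prove
$$\sum_{s\ge t}\|u_s'(\lambda)\|\le\varepsilon_t. \tag{12}$$
Indeed, the hypotheses on the maps and iterates also hold at every point of $B(\lambda,\rho/2)$, with $\rho/2$ in place of $\rho$. So $\sum_su_s'$ converges uniformly near $\lambda$, and $w$ is $C^1$ there. Then $\|w_t'(\lambda)-w'(\lambda)\|\le\varepsilon_t$ and $\|w'(\lambda)\|\le\varepsilon_0$. Lemma 2.1 bounds the error by $\eta D(1+\varepsilon_0)q^t+L_E\varepsilon_t\le c_E\varepsilon_t$.

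**Proof of Theorem 2.2.** Fix a unit vector $\xi$. For real $x$, set $\lambda(x)=\lambda+\rho\xi\sin x$, $W_t(x)=w_t(\lambda(x))$ and $U_t=W_{t+1}-W_t$. Define
$$\tau_t=1+t/\kappa,\qquad h_0=\min\{1,R/(4\rho)\},\qquad h_t=h_0\,\tau_t^{-k(k+1)\kappa}.$$
Note that $k>2$, since $M\ge R$. On the real line, $\|U_t\|\le2Dq^t\le Me^{-\tau_t}$.

We claim that $W_t$ extends holomorphically to the strip $\Sigma_t=\{x+iy:|y|<h_t\}$, and that on this strip
$$\|W_t(x+iy)-W_t(x)\|\le R/2. \tag{13}$$

We first record a consequence of the claim at time $s$. For $|y|\le1$ we have $|\sin(x+iy)-\sin x|\le2|y|$, so $\|\lambda(x+iy)-\lambda(x)\|\le R/2$ on $\Sigma_s$. Thus $(W_s,\lambda(\cdot))$ maps $\Sigma_s$ into the neighbourhood of Assumption C. Consequently $U_s=\Phi_s(W_s,\lambda(\cdot))-W_s$ is holomorphic on $\Sigma_s$ and bounded by $M$. Hadamard's three-lines theorem, applied to its scalar projections, gives
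$$\|U_s(x+iy)\|\le M\exp\big(-\tau_s(1-|y|/h_s)\big). \tag{14}$$

We now prove the claim by induction. It holds at $t=0$, since $W_0$ is constant. Suppose it holds for all $s<t$. Then $W_t=w_0+\sum_{s<t}U_s$ is holomorphic on $\Sigma_t$.

Fix $s<t$ and put $\vartheta=(\tau_s/\tau_t)^{k\kappa}\in(0,1)$, so that $h_t=\vartheta^{k+1}h_s$. On the disc of radius $\vartheta h_s$ centred at a real point $x$, (14) gives $\|U_s\|\le Me^{-\tau_s(1-\vartheta)}$. By the Schwarz lemma, for $|y|<h_t$,
$$\|U_s(x+iy)-U_s(x)\|\le2M\vartheta^ke^{-\tau_s(1-\vartheta)}.$$
Since $k\kappa\ge1$, Bernoulli's inequality gives $1/\vartheta\ge1+k(t-s)/\tau_s$. Equivalently, $\tau_s(1-\vartheta)\ge k(t-s)\vartheta$. The last display is therefore at most
$$2M\big(\vartheta e^{-(t-s)\vartheta}\big)^k\le2M\big(e(t-s)\big)^{-k}.$$
The sum over $s<t$ is at most $4Me^{-k}=R/2$. This proves (13).

On the disc of radius $h_t/\tau_t$ centred at $0$, (14) gives $\|U_t\|\le Me^{1-\tau_t}=Mq^t$. Since $U_t'(0)=\rho\,u_t'(\lambda)\xi$ and $\xi$ is arbitrary, Cauchy's estimate yields
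$$\|u_t'(\lambda)\|\le\frac{Mq^t\tau_t}{\rho h_t}=\frac{M\tau_t^bq^t}{\min\{\rho,R/4\}}.$$
Finally, $\tau_s^bq^s\le a_s:=(2b+s/\kappa)^bq^s$ and $a_{s+1}/a_s\le e^{-1/(2\kappa)}$. Hence $\sum_{s\ge t}a_s\le(1+2\kappa)a_t\le3\kappa a_t$, which proves (12). ∎

Theorems 2.3 and 2.4 both follow from one estimate along lines. It rests on the following interpolation lemma.

**Lemma B.1.** *Let $g$ be a vector-valued $C^r$ function on $[-h,h]$ with $h^r\|g^{(r)}\|\le\alpha$. Suppose that $\|g\|\le\alpha$ on a subset of measure at least $h$. Then $h^j\|g^{(j)}\|\le(8r)^r\alpha$ on $[-h,h]$ for $0\le j\le r$.*

*Proof.* By rescaling and taking scalar projections, assume that $h=\alpha=1$ and that $g$ is scalar. Fewer than $r$ intervals of length $1/r$ cannot cover the subset, so it contains $r$ points at mutual distances at least $1/(2r)$.

For $j<r$, induction shows that the divided differences of order $j$ on consecutive points are at most $(4r)^j/j!$ in absolute value. By the mean value theorem for divided differences, $|g^{(j)}|\le(4r)^j$ at some point. Hence
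$$\sup|g^{(j)}|\le(4r)^j+2\sup|g^{(j+1)}|.$$
Iterating gives $\sup|g^{(j)}|\le\sum_{i<r}(8r)^i+2^r\le(8r)^r$. ∎

**Proposition B.1.** *Let $r\ge2$, $L>1$, $q\in(0,1)$ and $\Delta,h_0>0$. Let the maps $\Phi_t$ be $C^r$, and allow $w_0(\cdot)$ to be any $C^r$ function. For a unit vector $\xi$ and $|s|\le h_0$, suppose that $\lambda+s\xi\in\Lambda$, and set*
$$z_t(s)=\big(w_t(\lambda+s\xi),\,\lambda+s\xi\big),\qquad v_t=z_t-z_{t-1}\quad(t\ge1).$$
*Assume the following.*

- *(a) There is a measurable set $S\subset[-h_0,h_0]$ containing $0$, with $|S\cap[-h,h]|\ge h$ for all $h\le h_0$, such that $\|v_t\|\le\Delta q^t$ on $S$ for all $t\ge1$.*
- *(b) $h_0^j\|z_0^{(j)}\|\le\Delta$ on $[-h_0,h_0]$ for $1\le j\le r$.*
- *(c) The bounds (3) hold at every point $z_t(s)$ within distance $\gamma\Delta/(1-q)$ of $z_0(0)$.*

*Define $\gamma,p,K_*,C_*$ by (4), and let $\theta=q^{1-1/r}L^{1/r}$ and $c=\gamma\Delta C_*^{1/r}/h_0$. Then, for $t\ge1$ and $s\in S$,*
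$$\|v_t'(0)\|\le c\,\theta^t,\qquad\|v_t(s)-v_t(0)\|\le c\,\theta^t|s|.$$

*Proof.* Put $v_0=z_0-z_0(0)$ and $N_0=1$, and define
$$F_t=\sum_{i\le t}p^iN_i,\qquad N_{t+1}=LN_t+K_*F_t,\qquad h_t=h_0(q^t/N_t)^{1/r},\qquad I_t=[-h_t,h_t].$$
The numbers $N_t$ increase and the intervals $I_t$ decrease. We show by induction that
$$\|z_t^{(r)}\|\le\Delta N_t/h_0^r\quad\text{on }I_t. \tag{15}$$
For $t=0$ this is (b). Suppose it holds up to time $t$. For $1\le i\le t$ we then have $h_i^r\|v_i^{(r)}\|\le2\Delta q^i$ on $I_i$. By (a) and Lemma B.1,
$$\|v_i^{(j)}\|\le\gamma\Delta q^ih_i^{-j}\quad\text{on }I_i,\qquad0\le j\le r. \tag{16}$$
By (b), this also holds for $i=0$. Summing (16) over $i\le t$ with $j=0$ shows that (c) applies at every point of $z_t(I_t)$.

For $1\le j\le r-1$ and $i\le t$,
$$q^ih_i^{-j}=h_0^{-j}q^{i(1-j/r)}N_i^{j/r}\le h_0^{-j}p^{2i}N_i^{j/r}\le h_0^{-j}p^iF_t^{j/r}.$$
Summing (16) again gives $\|z_t^{(j)}\|\le\Gamma h_0^{-j}F_t^{j/r}$ on $I_t$, where $\Gamma=\gamma\Delta/(1-p)$.

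Faà di Bruno's formula expresses $(\Phi_t\circ z_t)^{(r)}$ as a sum over the at most $r^r$ partitions of $\{1,\dots,r\}$. A partition with block sizes $j_1,\dots,j_l$ contributes
$$\Phi_t^{(l)}(z_t)\big[z_t^{(j_1)},\dots,z_t^{(j_l)}\big].$$
The parameter component of $z_t^{(r)}$ vanishes, so the term with $l=1$ has norm at most $L\|z_t^{(r)}\|$. In every other term the block sizes are below $r$ and sum to $r$. Its norm is therefore at most $\nu(1+\Gamma)^rh_0^{-r}F_t$. Thus $\|z_{t+1}^{(r)}\|\le\Delta h_0^{-r}(LN_t+K_*F_t)$ on $I_t$, which completes the induction.

It remains to bound $Y_t=N_t/L^t$. The recursion gives
$$Y_t=1+K_*\sum_{i<t}p^iY_i\sum_{l=i}^{t-1}L^{i-l-1}\le1+\frac{K_*}{L-1}\sum_{i<t}p^iY_i .$$
The discrete Gronwall inequality yields $Y_t\le C_*$. Hence $\gamma\Delta q^t/h_t\le c\,\theta^t$.

Now (16) with $j=1$ proves the first conclusion, and also the second for $s\in I_t$. For $s\in S\setminus I_t$, (a) gives $\|v_t(s)-v_t(0)\|\le2\Delta q^t\le2\Delta q^t|s|/h_t\le c\,\theta^t|s|$. ∎

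**Proof of Theorem 2.3.** Apply Proposition B.1 with $\Delta=2D/q$, $h_0=\min\{\rho,\Delta\}$ and $S=[-h_0,h_0]$. Condition (a) follows from Assumption B. Condition (b) holds because $z_0$ is affine with $\|z_0'\|=1$. Condition (c) holds because $z_t(s)\in\mathcal W$. Since $\xi$ is arbitrary,
$$\|u_t'(\lambda)\|\le\gamma\max\{1,\Delta/\rho\}\,C_*^{1/r}\theta^{t+1}.$$
Summing proves (12). ∎

**Proof of Theorem 2.4.** Consider the countably many sets $\mathcal T=\mathcal T(B,K,\bar q)$ with rational data. By Fubini's theorem and the one-dimensional density theorem, almost every $\lambda\in\mathcal S$ has the following property. For each such $\mathcal T$ containing $\lambda$, and each coordinate vector $\xi$, the set $S=\{s:\lambda+s\xi\in\mathcal T\}$ has density one at $0$.

Fix such a $\lambda$, a coordinate vector $\xi$, a rational $\bar q\in(q(\lambda),1)$, and a corresponding set $\mathcal T\ni\lambda$. Take a closed ball in $\mathbb R^d\times\Lambda$ of radius $\sigma>0$ around $(w(\lambda),\lambda)$. Let $L>1$ bound all the norms $\|\partial_1\Phi_t\|$ on this ball.

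Let $r$ be large enough that $\theta_r=\bar q^{\,1-1/r}L^{1/r}<1$. Choose $t_0$ such that $\Delta=K\bar q^{\,t_0-1}$ satisfies $(\gamma+1)\Delta/(1-\bar q)\le\sigma$. We apply Proposition B.1, with rate $\bar q$, to the iteration restarted at time $t_0$. Conditions (a) and (b) hold for small $h_0$. Condition (c) holds for some $\nu$, because $\|w_{t_0}(\lambda)-w(\lambda)\|\le\Delta/(1-\bar q)$, so all the relevant points lie in the chosen ball.

We obtain $u_t'(\lambda)\xi=O(\theta_r^t)$, and the same bound holds uniformly for the difference quotients along $S$ near $0$. By dominated convergence, $\sum_tu_t'(\lambda)\xi$ is the approximate partial derivative of $w$ in the direction $\xi$. The constant $L$ does not depend on $r$. Letting $r\to\infty$ and then $\bar q\downarrow q(\lambda)$ gives
$$\limsup_t\|u_t'(\lambda)\|^{1/t}\le q(\lambda).$$

A measurable function is approximately differentiable at almost every point where all its approximate partial derivatives exist, and these form its derivative (Federer, 1969, Theorem 3.1.4). Apply this to $w$, extended by zero outside $\mathcal S$. It gives $w'=\sum_tu_t'$ almost everywhere on $\mathcal S$, and Lemma 2.1 completes the proof. ∎

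**Proof of Proposition 2.2.** On $B(\lambda,\rho)$, the chain rule gives $\|w_t'\|\le L_\Phi t$ and
$$\mathrm{Lip}(w_{t+1}')\le\mathrm{Lip}(w_t')+\nu(1+L_\Phi t)^2.$$
Hence $\mathrm{Lip}(u_t')\le2\nu(1+L_\Phi)^2(t+1)^3$. Since $\|u_t\|\le2Dq^t$, Taylor's formula with step $h=\rho q^{t/2}$ gives
$$\|u_t'(\lambda)\|\le4Dq^t/h+\tfrac h2\,\mathrm{Lip}(u_t')\le c\,(t+1)^3q^{t/2}.$$
To obtain (12), use $t+i+1\le(t+1)(i+1)$ and $\sum_{i\ge0}(i+1)^3x^i\le6(1-x)^{-4}$ with $x=\sqrt q$. ∎

## C Proofs of the Lower Bounds

**Proof of Theorem 2.5.** Write $w=(x_0,\dots,x_T)$, where each $x_t\in\mathbb R^2$ is viewed as a complex number. Take $\Lambda=\mathbb R$, $w_0=(1,0,\dots,0)$, $E(w,\lambda)=\operatorname{Im}x_T$ and
$$\Phi(w,\lambda)=\big(0,\ \phi_0(x_0,\lambda),\ \phi_1(x_1),\ \dots,\ \phi_{T-1}(x_{T-1})\big),$$
where every $\phi_t$ vanishes at $x=0$. Then $0$ is the only fixed point, and $w_t=0$ for $t>T$. In particular $f\equiv0$. For $t\le T$, only entry $t$ of $w_t$ can be nonzero, and we call it $\zeta_t(\lambda)$. Assumption B holds as soon as $|\zeta_t|\le q^t$ for all $t\le T$.

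(i) The construction alternates two operations. Squaring doubles the frequency in $\lambda$, and amplification restores the modulus. Define
$$t_0=1,\qquad m_j=\Big\lceil\frac{t_j}{\kappa\log2}\Big\rceil,\qquad t_{j+1}=t_j+1+m_j,\qquad J=\Big\lfloor\frac\kappa2\log\frac{T+\kappa}{1+\kappa}\Big\rfloor .$$
Since $t_{j+1}+\kappa\le(1+2/\kappa)(t_j+\kappa)$, we have $t_J+\kappa\le(1+\kappa)e^{2J/\kappa}\le T+\kappa$. So $t_J\le T$. Let $\phi_0(x,\lambda)=qe^{i\lambda}x$, and for $1\le t<T$ let
$$\phi_t(x)=\begin{cases}q\,x^2&\text{if }t=t_j\text{ for some }j<J,\\ q^{1-t_j/m_j}\,x&\text{if }t_j<t<t_{j+1}\text{ for some }j<J,\\ q\,x&\text{if }t\ge t_J.\end{cases}$$

We have $\zeta_{t_0}=qe^{i\lambda}$. Suppose that $\zeta_{t_j}=q^{t_j}e^{i2^j\lambda}$ for some $j<J$. Squaring doubles the phase and lowers the ratio $|\zeta_t|/q^t$ to $q^{t_j}$. The next $m_j$ steps raise this ratio monotonically back to $1$. By induction, $|\zeta_t|\le q^t$ for all $t\le T$, and $\zeta_T=q^Te^{i2^J\lambda}$.

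Therefore $\nabla f_T(0)=2^Jq^T$. Since $J\ge\frac\kappa2\log(1+T/\kappa)-\frac32$ and $\frac12\log2>\frac13$, we get $2^J\ge\frac13(1+T/\kappa)^{\kappa/3}$.

To check Assumption C, complexify the $2T+2$ real coordinates and $\lambda$. On the $1$-neighbourhood of $\mathcal W$ we have $\|w\|\le4$ and $|\operatorname{Im}\lambda|\le1$. The blocks are bounded as follows.

- The rotation in $\phi_0$ has norm at most $e$.
- The linear blocks have norm at most $2$, since $q^{-t_j/m_j}\le2$.
- The squaring map $(a,a')\mapsto(a^2-a'^2,2aa')$ has values of norm at most $\sqrt2\|x\|^2\le6\|x\|$.

Hence $\|\Phi(w,\lambda)-w\|\le7\|w\|\le28$.

(ii) Let $\omega=(L^{T-1}q^{-T})^{1/r}>1$. Take $\phi_0(x,\lambda)=\omega^{-r}e^{i\omega\lambda}x$, and $\phi_t(x)=Lx$ for $t\ge1$. Then $\|\partial_1\Phi\|\le L$. On $\mathcal W$ we have $|x_0|\le3$, so for $2\le j\le r$,
$$\|\Phi^{(j)}\|\le3\omega^{j-r}+j\omega^{j-1-r}\le r+3.$$
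For $1\le t\le T$ we have $\zeta_t=q^TL^{t-T}e^{i\omega\lambda}$, so $|\zeta_t|\le q^t$. Finally, $\nabla f_T(0)=\omega q^T=L^{-1/r}(q^{1-1/r}L^{1/r})^T$. ∎

**Proof of Corollary 2.1.** Here $k$ is an absolute constant, so $b=O(\kappa)$. Since $(2b+\tau)^b\le(2b)^be^{\tau/2}$ for $\tau\ge0$, Theorem 2.2 bounds the error by $C\kappa(2b)^be^{-t/(2\kappa)}$, with $C$ absolute. This is at most $\epsilon$ once
$$t\ge2\kappa\big(b\log(2b)+\log(C\kappa/\epsilon)\big),$$
which proves the upper bound.

For the lower bound, apply Theorem 2.5(i) with two values of $T$.

- For $T=\lfloor\kappa\log(1/(3\epsilon))\rfloor$, the error exceeds $\epsilon$. Hence $N\ge T+1\ge\frac\kappa2\log(1/\epsilon)$.
- For $T=\lfloor\frac13\kappa^2\log\kappa\rfloor$, we have $1+T/\kappa\ge\kappa$ and $q^T\ge\kappa^{-\kappa/3}$. The error is then at least $1/3$, so $N\ge T+1\ge\frac13\kappa^2\log\kappa$.

Thus $N$ is at least the average of these two quantities. ∎
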